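# A SHORT PROOF OF CONSISTENCY FOR GROUP SCAD SELECTION IN MULTIPLE FUNCTION-ON-FUNCTION LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the theorem of Cai, Xue and Cao (2022) on the estimation and selection consistency of the group smoothly clipped absolute deviation estimator in function-on-function linear regression. The setting is theirs: a fixed number of predictors, a common truncation level for the predictors, and their six regularity conditions. The proof treats truncation as an orthogonal projection, and never compares an estimated eigenfunction or score with its population counterpart. Its only probabilistic step is a second-moment bound for sample covariance operators. The argument applies to every global minimizer of the penalized criterion. It also shows that, with probability tending to one, this minimizer is the least-squares fit on the relevant predictors.

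*Key words and phrases:* Functional data analysis, functional principal component analysis, global minimizer, group SCAD, selection consistency.

## 1. Introduction

Linear models in which both the response and the predictors are curves are a basic tool of functional data analysis (Ramsay and Silverman (2005)). They are often fitted by functional principal component analysis (FPCA), which replaces each curve by a few estimated scores. For the theory with a single predictor, see Yao, Müller and Wang (2005), Hall and Horowitz (2007), Hörmann and Kidziński (2015), and Imaizumi and Kato (2018).

With several predictors, one also has to decide which of them matter. The smoothly clipped absolute deviation (SCAD) penalty of Fan and Li (2001), in the group form of Wang, Chen and Li (2007), can remove all the scores of a predictor at once. Lian (2013) and Kong et al. (2016) studied this approach for scalar responses. Cai, Xue and Cao (2022) extended it to functional responses and established estimation and selection consistency. Boschi et al. (2023) analyzed a different, adaptive estimator, and Li and Tan (2026) obtained results for a local group SCAD minimizer in a model with nonlinear components.

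The only proof we know of the theorem of Cai, Xue and Cao (2022) is their own. It bounds the error in each estimated score and eigenfunction, controls the Gram matrix entry by entry, and splits the residual into four parts. It then constructs a local minimizer near the true coefficients.

We prove the same theorem, under the same conditions, with three simplifications. First, we compare the estimator with the projection of the true coefficient onto the *estimated* eigenspaces. Score errors then never arise, and a single identity bounds the truncation bias for both the predictors and the response. Second, one operator inequality replaces the entrywise study of the Gram matrix. Third, both conclusions are read from one inequality satisfied by every global minimizer. After a single application of Markov's inequality, the whole argument is deterministic.

Several ingredients are borrowed. The identity behind Lemma 1 is that of Davis and Kahan (1970). Dicker, Foster and Hsu (2016) used their inequality to bound the bias of principal component regression, and Wahl (2018) also analyzed that method through empirical spectral projections. Our handling of the penalty follows Huang and Xie (2007) and, most closely, Lian (2013): obtain a rough bound, deduce that the relevant coefficients lie where SCAD is flat, and then improve the bound. Those arguments need the tuning parameter to be small in relation to the least eigenvalue of the design, which is not assumed here. We avoid this requirement by working in the prediction norm of each predictor. For global SCAD minimizers in ordinary linear models, see also Kim, Choi and Oh (2008) and Zhang and Zhang (2012).

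Section 2 defines the model and the estimator, Section 3 states the conditions and the theorem, and Section 4 concludes. Appendix A contains the entire proof of the theorem. Appendix B justifies a remark on convergence rates, which the theorem does not use.

## 2. Model and Estimation Method

### 2.1. Function-on-function linear model

Let $Y\in L_2(\mathcal T)$ and $X=(X_1,\ldots,X_p)\in L_2(\mathcal S)^p$ be centered random functions on closed intervals $\mathcal T$ and $\mathcal S$, with

$$Y(t)=\sum_{j=1}^p\int_{\mathcal S}\beta_j(t,s)X_j(s)\,ds+\epsilon(t). \tag{2.1}$$

The error $\epsilon$ is centered and independent of $X$. The true coefficients $\beta_j$ are square-integrable, nonzero for $j\le d$, and zero for $j>d$. We observe $n$ independent copies $(Y_i,X_i)$ of $(Y,X)$, where $X_i=(X_{i1},\ldots,X_{ip})$.

We identify a kernel with its integral operator, and write $f\otimes g$ for the kernel $f(t)g(s)$. The symbol $\|\cdot\|$ denotes the $L_2$ norm, which for a kernel is the Hilbert–Schmidt norm and dominates the operator norm. For a tuple of kernels $b=(b_1,\ldots,b_p)$, put $bX=\sum_jb_jX_j$ and $\|b\|^2=\sum_j\|b_j\|^2$. Thus (2.1) reads $Y=\beta X+\epsilon$.

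Let $(w_k,\phi_k)$ and $(\rho_{jl},\psi_{jl})$ be the eigenpairs of $C_Y=\mathbb E(Y\otimes Y)$ and $C_{X_j}=\mathbb E(X_j\otimes X_j)$. As in Cai, Xue and Cao (2022), the eigenvalues are positive and decreasing, and the eigenfunctions form orthonormal bases. The scores are $\eta_k=\langle Y,\phi_k\rangle$ and $\xi_{jl}=\langle X_j,\psi_{jl}\rangle$, and we expand $\beta_j=\sum_{k,l}b_{0jkl}\,\phi_k\otimes\psi_{jl}$.

### 2.2. Estimation method

Let $(\hat w_k,\hat\phi_k)$ and $(\hat\rho_{jl},\hat\psi_{jl})$ be the eigenpairs, in nonincreasing order, of $\hat C_Y=n^{-1}\sum_iY_i\otimes Y_i$ and $\hat C_{X_j}=n^{-1}\sum_iX_{ij}\otimes X_{ij}$. Put $\hat\eta_{ik}=\langle Y_i,\hat\phi_k\rangle$ and $\hat\xi_{ijl}=\langle X_{ij},\hat\psi_{jl}\rangle$. Given truncation levels $k_n,m_n$ and tuning parameters $\lambda_{nj}>0$, the estimator is $\hat\beta_j=\sum_{k\le k_n}\sum_{l\le m_n}\hat b_{jkl}\,\hat\phi_k\otimes\hat\psi_{jl}$, where the $\hat b_{jkl}$ minimize

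$$\sum_{i=1}^n\sum_{k=1}^{k_n}\Big(\hat\eta_{ik}-\sum_{j=1}^p\sum_{l=1}^{m_n}b_{jkl}\hat\xi_{ijl}\Big)^2+2n\sum_{j=1}^pJ_{\lambda_{nj}}\Big(\Big\{\sum_{k,l}b_{jkl}^2\Big\}^{1/2}\Big). \tag{2.2}$$

Here $J_\lambda$ is the SCAD penalty with a fixed parameter $a>2$. We use only that it is continuous and nondecreasing, and that

$$J_\lambda(x)=\lambda x\quad(0\le x\le\lambda),\qquad J_\lambda(x)=\tfrac12(a+1)\lambda^2\quad(x\ge a\lambda). \tag{2.3}$$

Let $P$ be the orthogonal projection onto the span of $\hat\phi_1,\ldots,\hat\phi_{k_n}$, and $\Pi_j$ the one onto the span of $\hat\psi_{j1},\ldots,\hat\psi_{jm_n}$. By Parseval's identity, minimizing (2.2) is the same as minimizing

$$F(b)=\frac1n\sum_{i=1}^n\|PY_i-bX_i\|^2+2\sum_{j=1}^pJ_{\lambda_{nj}}(\|b_j\|)$$

over the finite-dimensional space $\mathcal B=\{b:\ b_j=Pb_j\Pi_j\text{ for all }j\}$.

## 3. Asymptotic Properties

The conditions are those of Cai, Xue and Cao (2022). They hold for all $j\le p$ and $k,l\ge1$, and $C$ denotes a constant.

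(C1) $p$ is fixed; $\mathbb E\|X_j\|^4$, $\mathbb E\|Y\|^4$ and $\mathbb E\|\epsilon\|^4$ are finite; and $\mathbb E\xi_{jl}^4\le C\rho_{jl}^2$.

(C2) For some $\alpha_1,\alpha_2>1$,
$$w_k\le Ck^{-\alpha_1},\quad w_k-w_{k+1}\ge C^{-1}k^{-\alpha_1-1},\quad \rho_{jl}\le Cl^{-\alpha_2},\quad \rho_{jl}-\rho_{j,l+1}\ge C^{-1}l^{-\alpha_2-1}.$$

(C3) $|b_{0jkl}|\le Ck^{-\gamma_1}l^{-\gamma_2}$ for some $\gamma_1>\alpha_1/2+1$ and $\gamma_2>\alpha_2/2+1$.

(C4) $m_n\to\infty$, $k_n\to\infty$, and $m_n^{2\alpha_2+2}+m_n^{\alpha_2+4}+k_n^3m_n^{\alpha_2}=o(n)$.

(C5) $\lambda_{nj}\to0$ and $n^{-1}m_n^{\alpha_2+1}k_n+m_n^{1-2\gamma_2}+n^{-1}k_n^3m_n^{\alpha_2}=o(\lambda_{nj}^2)$.

(C6) For every $n$, the covariance matrix of $(\xi_{jl}\rho_{jl}^{-1/2})_{j\le p,\,l\le m_n}$ has its eigenvalues in a fixed interval $[C_1,C_2]\subset(0,\infty)$.

**Theorem 1.** *Assume* (C1)–(C6)*. With probability tending to one,* (2.2) *has a global minimizer. For any choice of global minimizer,*

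(a) (Estimation consistency) $\|\hat\beta_j-\beta_j\|=o_p(1)$ *for* $j=1,\ldots,p$*;*

(b) (Selection consistency) $\hat\beta_{d+1}=\cdots=\hat\beta_p=0$ *with probability tending to one.*

This is Theorem 1 of Cai, Xue and Cao (2022). A global minimizer is also a local one, so the result includes the version in which only the existence of a local minimizer satisfying (a) and (b) is asserted.

**Remark 1.** The proof shows that, with probability tending to one, the global minimizer is unique and equals the unpenalized least-squares fit on $X_1,\ldots,X_d$ at the same truncation levels. It does not use the bound on $\mathbb E\xi_{jl}^4$ or the constant $C_2$. From (C4) and (C5) it uses only
$$m_n,k_n\to\infty,\qquad m_n^{2\alpha_2}=o(n),\qquad \lambda_{nj}\to0,\qquad n^{-1}m_n^{\alpha_2}+m_n^{1-\alpha_2-2\gamma_2}=o(\lambda_{nj}^2).$$
In particular, no upper bound on $k_n$ is needed.

**Remark 2.** Theorem 1 asserts no rate, but the same argument gives one. If (C1)–(C6) hold and also $\mathbb E\eta_k^4\le Cw_k^2$ for all $k$, then
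$$\|\hat\beta_j-\beta_j\|^2=O_p\big(n^{-1}m_n^{\alpha_2+1}+m_n^{1-2\gamma_2}+k_n^{1-2\gamma_1}\big). \tag{3.1}$$
The bound in Remark 1 of Cai, Xue and Cao (2022) has an extra factor $k_n$ in the first term and an extra term $n^{-1}k_n^3m_n^{\alpha_2}$. That remark does not list the condition on $\eta_k$, but it rests on a quoted bound for $\|\hat\phi_k-\phi_k\|$ that is usually derived under such a condition. We do not claim (3.1) without it.

## 4. Conclusion

Under (C1)–(C6), the consistency of the group SCAD estimator follows from the root-$n$ accuracy of sample covariance operators and a few deterministic inequalities. Individual eigenfunctions and scores play no part, because the criterion depends on them only through the projections $P$ and $\Pi_j$.

The result concerns global minimizers of (2.2), with a fixed number of predictors and nonrandom tuning sequences. Data-driven tuning, a growing number of predictors, and the stationary points returned by particular algorithms would require further arguments.

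## Appendix

### A. Proof for Theorem 1.

Write $m=m_n$, $\lambda_j=\lambda_{nj}$ and $J_j=J_{\lambda_j}$. The only perturbation result we cite is Weyl's inequality (Bosq (2000, Lemma 4.2)): the $l$th largest eigenvalues of two positive semidefinite compact operators differ by at most the operator norm of their difference.

Let $\Gamma=\mathbb E(X\otimes X)$ and $\hat\Gamma=n^{-1}\sum_iX_i\otimes X_i$. These act on $L_2(\mathcal S)^p$ and have diagonal blocks $C_{X_j}$ and $\hat C_{X_j}$. Put

$$G=\frac1n\sum_{i=1}^n\epsilon_i\otimes X_i,\qquad \delta=\|\hat\Gamma-\Gamma\|+\|\hat C_Y-C_Y\|+\|G\|.$$

Each term of $\delta$ is the norm of an average of $n$ i.i.d. centered elements of a Hilbert space, which have finite second moments by (C1). Hence $\mathbb E\delta^2=O(n^{-1})$, and by Markov's inequality the event

$$\delta\le Mn^{-1/2} \tag{A.1}$$

has probability at least $1-C/M^2$ for every $n$. Since $M$ is arbitrary, it suffices to fix $M$ and argue deterministically on (A.1) for large $n$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$, the $o(1)$ terms, and the threshold for $n$ may depend on $M$. They never depend on the sample or on the choice of minimizer.

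Adding the gaps in (C2) from $l$ to $2l-1$ gives

$$w_l-w_{2l}\gtrsim l^{-\alpha_1},\qquad \rho_{jl}-\rho_{j,2l}\gtrsim l^{-\alpha_2}. \tag{A.2}$$

In particular, $\rho_{jm}\asymp m^{-\alpha_2}$. Because $\delta=o(m^{-\alpha_2})$ by (C4), Weyl's inequality gives $\hat\rho_{jm}\asymp m^{-\alpha_2}$ and $\hat\rho_{j1}\lesssim1$.

Define $\langle b,b'\rangle_n=n^{-1}\sum_i\langle bX_i,b'X_i\rangle$, with seminorm $\|b\|_n^2=\operatorname{tr}(b\hat\Gamma b^*)$. We identify a single kernel $b_j$ with the tuple whose other entries vanish. Then $\|b_j\|_n^2=\sum_l\hat\rho_{jl}\|b_j\hat\psi_{jl}\|^2$, so

$$\|b_j\|_n\lesssim\|b_j\|,\qquad \|b_j\Pi_j\|_n\gtrsim m^{-\alpha_2/2}\|b_j\Pi_j\|,\qquad \|b_j(I-\Pi_j)\|_n\lesssim m^{-\alpha_2/2}\|b_j(I-\Pi_j)\|. \tag{A.3}$$

We compare $\hat\beta$ with the element $b^\circ$ of $\mathcal B$ given by $b_j^\circ=P\beta_j\Pi_j$. The first lemma bounds its bias.

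**Lemma 1.** *For each $j$,*
$$\|\beta_j(I-\Pi_j)\|\lesssim m^{\alpha_2/2}n^{-1/2}+m^{1/2-\gamma_2},\qquad \|(I-P)\beta_j\|=o(1).$$
*Consequently, $\|b_j^\circ-\beta_j\|=o(1)$.*

**Proof of Lemma 1.** Let $(T,Q,K,\hat K,N,\alpha,\gamma)$ stand for either
$$(\beta_j,\ I-\Pi_j,\ C_{X_j},\ \hat C_{X_j},\ m,\ \alpha_2,\ \gamma_2)\quad\text{or}\quad(\beta_j^*,\ I-P,\ C_Y,\ \hat C_Y,\ k_n,\ \alpha_1,\ \gamma_1),$$
and let $(\mu_l,e_l)$ be the eigenpairs of $K$. In both cases we must bound $\|TQ\|$, and (C3) gives $\|Te_l\|\lesssim l^{-\gamma}$.

Since $Q$ commutes with $\hat K$,

$$\mu_lQe_l=\hat KQe_l-Q(\hat K-K)e_l. \tag{A.4}$$

On the range of $Q$, the operator norm of $\hat K$ is its $(N+1)$th eigenvalue, which is at most $\mu_{N+1}+\delta$. Taking norms in (A.4) therefore gives $(\mu_l-\mu_{N+1})\|Qe_l\|\le2\delta$. By (A.2), $\|Qe_l\|\lesssim l^\alpha n^{-1/2}$ for $l\le N/2$.

For any $L\in[1,N]$, split the series $TQ=\sum_lTe_l\otimes Qe_l$ at $L/2$ to obtain

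$$\|TQ\|\le\sum_{l\le L/2}\|Te_l\|\,\|Qe_l\|+\Big(\sum_{l>L/2}\|Te_l\|^2\Big)^{1/2}\lesssim L^{\alpha/2}n^{-1/2}+L^{1/2-\gamma}. \tag{A.5}$$

The last step uses $\sum_{l\le L}l^{\alpha-\gamma}\le L^{\alpha/2}\sum_{l\ge1}l^{\alpha/2-\gamma}$ and $\gamma>\alpha/2+1$. Take $L=m$ in the first case and $L=\min\{k_n,n^{1/(2\alpha_1)}\}$ in the second. Finally, $\beta_j-b_j^\circ=(I-P)\beta_j+P\beta_j(I-\Pi_j)$. ∎

**Lemma 2.** *For $h\in\mathcal B$, we have $\sum_j\|h_j\|_n^2\lesssim\|h\|_n^2$ and $\|h\|\lesssim m^{\alpha_2/2}\|h\|_n$.*

**Proof of Lemma 2.** Let $D$ and $\hat D$ be the block-diagonal parts of $\Gamma$ and $\hat\Gamma$. Condition (C6) gives $\langle\Gamma f,f\rangle\ge C_1\langle Df,f\rangle$ whenever each $f_j$ lies in the span of $\psi_{j1},\ldots,\psi_{jm_n}$ for some $n$. Such $f$ are dense because $m_n\to\infty$, so $\Gamma\succeq C_1D$. It follows that $\hat\Gamma\succeq C_1\hat D-(1+C_1)\delta I$, and hence

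$$\|h\|_n^2\ge C_1\sum_j\|h_j\|_n^2-(1+C_1)\delta\|h\|^2.$$

By (A.3), $\|h\|^2\lesssim m^{\alpha_2}\sum_j\|h_j\|_n^2$. Since $\delta m^{\alpha_2}=o(1)$, the negative term is absorbed by the positive one, and both claims follow. ∎

**Lemma 3.** *There are a number $F_0$, a linear functional $S$, and a nonrandom sequence $r=r_n>0$ such that, for all $h\in\mathcal B$,*

$$F(b^\circ+h)=F_0+\|h\|_n^2-2S(h)+2\sum_jJ_j(\|b_j^\circ+h_j\|),\qquad |S(h)|\le r\|h\|_n. \tag{A.6}$$

*Moreover, $m^{\alpha_2/2}r=o(1)$ and $r=o(\lambda_j)$ for each $j$.*

**Proof of Lemma 3.** Put $u_j=\beta_j(I-\Pi_j)$, so that $PY_i-b^\circ X_i=P(\epsilon_i+uX_i)$. Expanding the square and using $Ph=h$ gives the identity in (A.6), with $S(h)=\langle G,h\rangle+\langle u,h\rangle_n$. Lemma 2 bounds the first term of $S$, and (A.3) with Lemma 1 bounds the second:

$$|\langle G,h\rangle|\le\delta\|h\|\lesssim m^{\alpha_2/2}n^{-1/2}\|h\|_n,\qquad \|u\|_n\le\sum_j\|u_j\|_n\lesssim n^{-1/2}+m^{(1-\alpha_2)/2-\gamma_2}.$$

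We may thus take $r$ to be a constant multiple of $m^{\alpha_2/2}n^{-1/2}+m^{(1-\alpha_2)/2-\gamma_2}$. Its two stated properties follow from (C4) and (C5). ∎

**Proof of Theorem 1.** By Lemma 2 and (A.6), the continuous function $F$ is coercive on $\mathcal B$, so it has a global minimizer. Let $\hat\beta=b^\circ+h$ be any such minimizer. We have $b_j^\circ=0$ for $j>d$, and $2J_j\le(a+1)\lambda_j^2$ everywhere. Thus $F(\hat\beta)\le F(b^\circ)$ and (A.6) give

$$(\|h\|_n-r)^2+2\sum_{j=1}^pJ_j(\|\hat\beta_j\|)\le r^2+(a+1)\sum_{j\le d}\lambda_j^2. \tag{A.7}$$

*The penalties of the relevant predictors cancel.* The right side of (A.7) is $o(1)$, so $\|h\|_n=o(1)$. By Lemmas 1 and 2 and (A.3),
$$\|\hat\beta_j-\beta_j\|_n\le\|h_j\|_n+\|b_j^\circ-\beta_j\|_n=o(1).$$
For $j\le d$, we also have $\|\beta_j\|_n^2\ge\sum_l\rho_{jl}\|\beta_j\psi_{jl}\|^2-\delta\|\beta_j\|^2$, and the sum is a positive constant because $\beta_j\ne0$. Hence $\|\hat\beta_j\|\gtrsim\|\hat\beta_j\|_n\gtrsim1$, and so $\|\hat\beta_j\|>a\lambda_j$ for large $n$. By (2.3), $2J_j(\|\hat\beta_j\|)=(a+1)\lambda_j^2$ for $j\le d$, and (A.7) becomes

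$$(\|h\|_n-r)^2+2\sum_{j>d}J_j(\|\hat\beta_j\|)\le r^2. \tag{A.8}$$

*Part (a).* By (A.8), $\|h\|_n\le2r$. Lemma 2 then gives $\|h\|\lesssim m^{\alpha_2/2}r=o(1)$, and Lemma 1 gives $\|\hat\beta_j-\beta_j\|\le\|h_j\|+\|b_j^\circ-\beta_j\|=o(1)$.

*Part (b).* Let $j>d$. By (A.8), $J_j(\|\hat\beta_j\|)\le r^2/2<\lambda_j^2=J_j(\lambda_j)$, so $\|\hat\beta_j\|<\lambda_j$. Replace $\hat\beta_j$ by $\tau\hat\beta_j$, with $\tau$ near one. This changes $h$ to $h+(\tau-1)\hat\beta_j$, and the $j$th penalty term to $2\tau\lambda_j\|\hat\beta_j\|$. The derivative of (A.6) in $\tau$ vanishes at $\tau=1$, so

$$\lambda_j\|\hat\beta_j\|=S(\hat\beta_j)-\langle h,\hat\beta_j\rangle_n\le3r\|\hat\beta_j\|_n\lesssim r\|\hat\beta_j\|.$$

Since $r=o(\lambda_j)$, this forces $\hat\beta_j=0$ for large $n$. ∎

For Remark 1, note that $\hat\beta$ lies in the subspace $\{b\in\mathcal B:\ b_j=0\text{ for }j>d\}$, and that the penalty is constant near $\hat\beta$ within this subspace. So $\hat\beta$ is a local minimizer there of the unpenalized loss. That loss is strictly convex by Lemma 2, and $\hat\beta$ is its unique minimizer on the subspace.

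### B. Proof for Remark 2.

We sharpen two of the bounds in Appendix A.

*The noise term.* We use the hat-matrix bound, as in Lian (2013) and Cai, Xue and Cao (2022). Let $H$ be the $n\times n$ orthogonal projection onto the column space of the $n\times pm$ matrix $(\hat\xi_{ijl})$. Put $\nu^2=n^{-1}\int_{\mathcal T}\|H\boldsymbol\epsilon(t)\|^2dt$, where $\boldsymbol\epsilon(t)=(\epsilon_1(t),\ldots,\epsilon_n(t))^T$. Since $H$ depends only on the predictors and has rank at most $pm$, we have $\mathbb E\nu^2\le pm\,\mathbb E\|\epsilon\|^2/n$.

For $h\in\mathcal B$, the vector $((hX_i)(t))_{i\le n}$ lies in the range of $H$, so $|\langle G,h\rangle|\le\nu\|h\|_n$. Add the requirement $\nu^2\le M^2m/n$ to (A.1), at a cost of $C/M^2$ in probability. Lemma 3 then holds with $r^2\asymp m/n+m^{1-\alpha_2-2\gamma_2}$. The proof of part (a) and Lemma 1 yield

$$\|\hat\beta_j-\beta_j\|^2\lesssim n^{-1}m^{\alpha_2+1}+m^{1-2\gamma_2}+\|(I-P)\beta_j\|^2. \tag{B.1}$$

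*The response truncation.* Put $Q=I-P$, $\Delta=\hat C_Y-C_Y$ and $q=\lfloor k_n/2\rfloor$. The maximum principle of Fan (1949) states that $\sum_{l\le q}\hat w_l\ge\sum_{l\le q}\langle\hat C_Yv_l,v_l\rangle$ for any orthonormal $v_1,\ldots,v_q$. Taking $v_l=\phi_l$ and subtracting both sides from the trace gives

$$\frac{k_n}{2}\,\hat w_{k_n+1}\le\sum_{l>q}\hat w_l\le\sum_{l>q}\langle\hat C_Y\phi_l,\phi_l\rangle.$$

The right side has mean $\sum_{l>q}w_l=O(k_n^{1-\alpha_1})$. Hence $\hat w_{k_n+1}\le Mk_n^{-\alpha_1}$ with probability at least $1-C/M$. On this event, (A.2) provides a constant $c>0$ such that $w_l\ge2\hat w_{k_n+1}$ for all $l\le ck_n$. For these $l$, (A.4) gives $\|Q\phi_l\|\le2\|\Delta\phi_l\|/w_l$. Splitting at $ck_n$ as in (A.5), we obtain

$$\|Q\beta_j\|\lesssim\sum_{l\ge1}l^{-\gamma_1}w_l^{-1}\|\Delta\phi_l\|+k_n^{1/2-\gamma_1}.$$

By the Cauchy–Schwarz inequality and the extra moment condition, $\mathbb E\|\Delta\phi_l\|^2\le n^{-1}\mathbb E(\eta_l^2\|Y\|^2)\lesssim w_l/n$. The mean of the series is therefore at most a constant times $n^{-1/2}\sum_ll^{\alpha_1/2-\gamma_1}=O(n^{-1/2})$. Thus $\|Q\beta_j\|^2=O_p(n^{-1}+k_n^{1-2\gamma_1})$, and (B.1) gives (3.1). ∎

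## References

Boschi, T., Testa, L., Chiaromonte, F. and Reimherr, M. (2023). FAStEN: An efficient adaptive method for feature selection and estimation in high-dimensional functional regressions. arXiv:2303.14801.

Bosq, D. (2000). *Linear Processes in Function Spaces.* Springer, New York.

Cai, X., Xue, L. and Cao, J. (2022). Variable selection for multiple function-on-function linear regression. *Statist. Sinica* **32**, 1435–1465.

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* **7**, 1–46.

Dicker, L. H., Foster, D. P. and Hsu, D. (2016). Kernel ridge vs. principal component regression: Minimax bounds and adaptability of regularization operators. arXiv:1605.08839.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**, 1348–1360.

Fan, K. (1949). On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proc. Natl. Acad. Sci. USA* **35**, 652–655.

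Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *Ann. Statist.* **35**, 70–91.

Hörmann, S. and Kidziński, Ł. (2015). A note on estimation in Hilbertian linear models. *Scand. J. Stat.* **42**, 43–62.

Huang, J. and Xie, H. (2007). Asymptotic oracle properties of SCAD-penalized least squares estimators. In *Asymptotics: Particles, Processes and Inverse Problems*, IMS Lecture Notes–Monograph Series **55**, 149–166.

Imaizumi, M. and Kato, K. (2018). PCA-based estimation for functional linear regression with functional responses. *J. Multivariate Anal.* **163**, 15–36.

Kim, Y., Choi, H. and Oh, H.-S. (2008). Smoothly clipped absolute deviation on high dimensions. *J. Amer. Statist. Assoc.* **103**, 1665–1673.

Kong, D., Xue, K., Yao, F. and Zhang, H. H. (2016). Partially functional linear regression in high dimensions. *Biometrika* **103**, 147–159.

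Li, K. and Tan, R. (2026). Functional causal discovery via conditional covariance ordering. arXiv:2609.27256.

Lian, H. (2013). Shrinkage estimation and selection for multiple functional regression. *Statist. Sinica* **23**, 51–74.

Ramsay, J. O. and Silverman, B. W. (2005). *Functional Data Analysis.* 2nd Edition. Springer, New York.

Wahl, M. (2018). A note on the prediction error of principal component regression. arXiv:1811.02998.

Wang, L., Chen, G. and Li, H. (2007). Group SCAD regression analysis for microarray time course gene expression data. *Bioinformatics* **23**, 1486–1494.

Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional linear regression analysis for longitudinal data. *Ann. Statist.* **33**, 2873–2903.

Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statist. Sci.* **27**, 576–593.
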